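# Random mixtures with linearly dependent vertices in Bayes Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random density mixtures in a Bayes Hilbert space without assuming that their vertices are linearly independent. For ilr-normal proportions and Gaussian noise, we prove that the law of the mixture determines the number of vertices, the vertices, the distribution of the proportions and the noise covariance. The vertices need only be distinct: they may be collinear, or lie inside the convex hull of the others. The proof continues the distribution function of a single score around its complex branch points. The same method shows that the Fisher information is always non-singular, so that penalised maximum likelihood is asymptotically efficient. To treat repeated vertices, we also prove that a sum of correlated lognormal variables determines its parameters. A mixture of collinear Beta densities illustrates the results and their statistical cost.

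## 1 Introduction

Many populations of densities are well described as combinations of a few reference shapes, taken in proportions that vary from unit to unit. Unmixing is the task of recovering these shapes, called vertices, together with the distribution of the proportions. It is usually approached geometrically: the data fill part of a simplex, and one looks for its corners.

Patanè, Greven and Menafoglio [1] recently formulated this task in the Bayes Hilbert space [2]. They identify a minimal representation with linearly independent vertices, and fit a model with ilr-normal proportions and Gaussian noise. Linear independence is a real restriction in this space, because an exponential family has finite dimension however many of its members are used. The Beta vertices in the simulations of [1] violate it, and are replaced there by histogram approximations for this reason.

In this work, we ask whether the model fitted in [1] needs linear independence at all. Geometry suggests that it does, since a vertex inside the convex hull of the others leaves no trace on the support. We show that it does not. All parameters are identifiable when the vertices are distinct, even if they lie on one line. In that case a single real random variable determines a covariance matrix of arbitrary and unknown order.

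Related questions arise in hyperspectral unmixing and topic modelling. Volume-based results require full-rank vertices [3], and results on the population polytope concern its extreme points [4]. The closest work is on Dirichlet proportions. Do, Chakraborty, Terhorst and Nguyen [5] identify distinct, possibly dependent topics when the total concentration is known, and Nguyen and Ho [6] allow it to be unknown. Both rely on exact Dirichlet moment identities, in the tradition of Cifarelli and Regazzini [7]. Chakraborty and Nguyen [8] identify finite mixtures of noisy low-dimensional laws under geometric conditions on their supports. These tools do not cover dependent vertices with ilr-normal proportions, whose moments have no elementary form and whose parameters grow quadratically in number with the vertices. To our knowledge, identifiability in this case has not been established, either for Bayes Hilbert mixtures or for the correlated topic model [9].

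Section 2 recalls the background and Section 3 defines the model. Section 4 states the identifiability results, and Section 5 their consequences for penalised maximum likelihood. Section 6 returns to the Beta vertices. All proofs are in the appendices.

## 2 Theoretical background

### 2.1 Bayes Hilbert space

Let $I$ be a compact interval. The space $B^2(I)$ consists of the positive functions on $I$ with square-integrable logarithm, taken up to a multiplicative constant [2]. Its operations are $f\oplus g=fg$ and $\alpha\odot f=f^\alpha$. The map
$$\operatorname{clr}(f)=\log f-|I|^{-1}\int_I\log f$$
is an isometry onto the zero-mean functions in $L^2(I)$. Our arguments use only the Hilbert structure, so they hold in every real separable Hilbert space, including $\mathbb R^k$.

### 2.2 Ilr-normal proportions

Let $S^m$ be the open simplex of $m$-part compositions, and let $\psi:S^m\to\mathbb R^{m-1}$ be the isometric log-ratio (ilr) transformation [10]. A random composition $\boldsymbol p$ is *ilr-normal* if
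$$\psi(\boldsymbol p)\sim\mathcal N_{m-1}(\mu_p,\Sigma_p),\qquad \Sigma_p\text{ positive definite}.$$
For any reference part $j_0$, the vector $(\log(p_j/p_{j_0}))_{j\ne j_0}$ is an invertible linear function of $\psi(\boldsymbol p)$. It is therefore a non-degenerate Gaussian vector, and $\boldsymbol p$ is logistic-normal in the sense of [11].

## 3 Bayes Hilbert mixtures with dependent vertices

**Definition 3.1 (Ilr-normal mixture).** Let $m\ge2$, and let $h_1,\dots,h_m\in B^2(I)$ be pairwise distinct. An *ilr-normal mixture* is a random element
$$G=G_{\mathcal M}\oplus\epsilon,\qquad G_{\mathcal M}=\bigoplus_{j=1}^m p_j\odot h_j,\tag{1}$$
where $\boldsymbol p$ is ilr-normal and $\epsilon$ is an independent centred Gaussian element. Its covariance operator $\Sigma_\epsilon$ may be zero, singular or of infinite rank. We write $\vartheta=(\{h_j\}_{j=1}^m,\mu_p,\Sigma_p,\Sigma_\epsilon)$, and $P_\vartheta$ for the law of $G$.

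Two parameters are *equivalent*, written $\vartheta\sim\vartheta'$, if they differ only in the labelling of the vertices. This means that $m=m'$, that $\Sigma_\epsilon=\Sigma'_\epsilon$, and that some permutation $\tau$ satisfies
$$h'_j=h_{\tau(j)}\ \text{ for all }j,\qquad (p'_j)_j\overset d=(p_{\tau(j)})_j .$$

A noiseless ilr-normal mixture in $\mathbb R$ is called a *scalar mixture*. It has the form $Y=\sum_j a_jp_j$ with distinct real vertices $a_j$. The score $\langle G_{\mathcal M},\beta\rangle$ is a scalar mixture whenever $\beta$ *separates* the vertices, that is, whenever the numbers $\langle h_j,\beta\rangle$ are distinct.

If the vertices are affinely dependent, a realisation of $G_{\mathcal M}$ no longer determines its proportions. Moreover, the weight of a non-extreme vertex can be redistributed among the others without changing $G$. The question is whether such an operation can ever produce another ilr-normal mixture.

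## 4 Identifiability of ilr-normal mixtures in Hilbert spaces

**Total identifiability.** Our main result, proved in Appendix A, shows that it cannot.

**Theorem 1 (Total identifiability).** *If $\vartheta_1,\dots,\vartheta_R$ are pairwise inequivalent, then the measures $P_{\vartheta_1},\dots,P_{\vartheta_R}$ are linearly independent. In particular, $P_\vartheta=P_{\vartheta'}$ implies $\vartheta\sim\vartheta'$.*

The number of vertices is not assumed known or bounded. As usual [12], linear independence also identifies finite mixtures, by subtracting two representations.

**Corollary 2 (Subpopulations).** *A law $\sum_{r=1}^R w_rP_{\vartheta_r}$, with positive weights and pairwise inequivalent parameters, determines $R$ and the pairs $(w_r,\vartheta_r)$, up to order and equivalence.*

The subpopulations may share some or all of their vertices. The corollary thus covers proportions following a finite mixture of ilr-normal laws, a natural model for the multimodality discussed in the conclusion of [1]. Its Dirichlet analogue is false, because $\operatorname{Dir}(\alpha)=\sum_j(\alpha_j/\sum_l\alpha_l)\operatorname{Dir}(\alpha+e_j)$; see [13] on Dirichlet mixtures.

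Theorem 1 also applies to ordinary convex combinations of probability vectors. A correlated topic model with distinct topics is therefore determined by the law of its word-probability vector, even over a two-word vocabulary.

**A single score.** Theorem 1 is deduced from a sharper statement on the line.

**Theorem 3 (Identifiability from the lower tail).** *Let $F_1,\dots,F_R$ be the distribution functions of pairwise inequivalent scalar mixtures with the same smallest vertex $a$. For every $\delta>0$, they are linearly independent on $(a,a+\delta)$.*

**Remark 1 (Intuition behind the proof).** Between the two smallest vertices, the distribution function $F$ is an entire function of the quantities $\log\{(b-t)/(t-a)\}$, where $b$ runs over the vertices other than $a$. Let $F_v$ be its continuation along a loop winding $v_b$ times around each $b$. Let $Q$ be the precision matrix of the log-ratios with reference vertex $a$. Lemma 8 and equation (5) below give
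$$\lim_{N\to\infty}\frac{\log|F_{Nv}(t)|}{2\pi^2N^2}=v^\top Qv$$
for integer vectors $v$ outside finitely many hyperplanes. Thus the vertices are branch points, and the growth across branches reveals $Q$. Lower-order terms reveal the mean.

**Remark 2 (Non-degeneracy is needed).** Let $h_2$ be the midpoint of $h_1$ and $h_3$, and let $(q,1-q)$ be ilr-normal. The composition $\boldsymbol p=(q^2,2q(1-q),(1-q)^2)$ has Gaussian log-ratios with covariance of rank one, and
$$\bigoplus_{j=1}^3p_j\odot h_j=q\odot h_1\oplus(1-q)\odot h_3 .$$
Hence Theorem 1 fails if singular $\Sigma_p$ are admitted.

**Repeated vertices.** Suppose that $h_1=\dots=h_{m-1}\ne h_m$. Observing $G_{\mathcal M}$ then amounts to observing $\sum_{j<m}p_j/p_m$. This is a *lognormal sum*: a variable $S=\sum_{j=1}^de^{X_j}$, with $X\sim\mathcal N_d(\mu,\Sigma)$ and $\Sigma$ positive definite. The branch points have merged, and a different argument is needed (Appendix B).

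**Theorem 4 (Lognormal sums).** *The moments $\mathbb ES^n$, $n=0,1,\dots$, of a lognormal sum determine $d$, and determine $(\mu,\Sigma)$ up to a permutation of the coordinates. More strongly, moment sequences whose parameters are not related by a permutation are linearly independent.*

The leading right-tail behaviour of $S$ involves only the summands of largest variance [14]. Our proof expands the moments to all orders around these summands.

**Corollary 5 (Repeated vertices).** *Allow the vertices in (1) to coincide. Consider the parameters for which the distinct vertices are affinely independent and at least one of them occurs only once. Within this class, $P_\vartheta=P_{\vartheta'}$ implies $\vartheta\sim\vartheta'$. In particular, the multiplicities are identifiable.*

## 5 Unmixing dependent vertices via penalised maximum likelihood

### 5.1 Problem formulation

As in [1], each density is represented by $k$ basis coefficients,
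$$\boldsymbol c=\mathbb H\,\psi^{-1}(\boldsymbol z)+\boldsymbol\epsilon,\qquad \boldsymbol z\sim\mathcal N_{m-1}(\mu_p,\Sigma_p),\quad\boldsymbol\epsilon\sim\mathcal N_k(0,\Sigma_\epsilon),$$
with $\boldsymbol z$ and $\boldsymbol\epsilon$ independent. We regard the basis as fixed, and fix any $k\ge1$ and $m\ge2$. Let $\Theta$ be the open set of parameters for which the columns $h_j$ of $\mathbb H$ are distinct and both covariance matrices are positive definite. Write $f_\vartheta$ for the density of $\boldsymbol c$.

For independent observations $\boldsymbol c_1,\dots,\boldsymbol c_n$, the marginal log-likelihood with the penalties of [1] is
$$\sum_{i=1}^n\log f_\vartheta(\boldsymbol c_i)-\lambda_{tr}\operatorname{tr}(\Sigma_p^{-1})-\lambda_{sm}\operatorname{tr}(\mathbb H^\top D_2\mathbb H),\tag{2}$$
where $D_2$ is a fixed roughness matrix.

**Theorem 6 (Non-singular information).** *The Fisher information $\mathcal I(\vartheta)$ is finite and positive definite at every $\vartheta\in\Theta$.*

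*Let $K\subset\Theta$ be compact. Suppose that it contains the true value $\vartheta_0$ in its interior, and no other equivalent parameter. If $\lambda_{tr},\lambda_{sm}=o(\sqrt n)$, then any measurable maximiser $\hat\vartheta_n$ of (2) over $K$ satisfies*
$$\sqrt n\,(\hat\vartheta_n-\vartheta_0)\xrightarrow{d}\mathcal N\big(0,\mathcal I(\vartheta_0)^{-1}\big).$$

Both penalties may be zero, so neither is needed for identification in this model.

### 5.2 The cost of dependence

The information never vanishes, but it can be very small.

**Proposition 7 (Loss of information).** *Let the vertices span an affine space of dimension $q$, and put $\rho=\max_j\|\Sigma_\epsilon^{-1/2}(h_j-\mathbb E\boldsymbol c)\|$. Let $r\ge0$ be an integer with*
$$\binom{r+q}{q}\le\frac{(m-1)(m+2)}2 .$$
*Then there is a non-zero direction in $(\mu_p,\Sigma_p)$ along which the information in $\boldsymbol c$, divided by the information in $\boldsymbol p$, is at most*
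$$e^{3\rho^2/2}\,\frac{\rho^{2r+2}}{(r+1)!}.$$

For collinear vertices and bounded $\rho$, this ratio is at most $\exp\{-(1+o(1))\,m^2\log m\}$ as $m\to\infty$. Both results are proved in Appendix C.

## 6 A case study: collinear Beta vertices

The simulations of [1] start from the densities $h_j=\operatorname{Beta}(j+1,m-j+2)$, with $m\in\{3,5,8\}$. Since $h_j(x)\propto x^j(1-x)^{m+1-j}$, these vertices lie on one line of $B^2([0,1])$, and
$$G_{\mathcal M}=\operatorname{Beta}(Y+1,\,m-Y+2),\qquad Y=\sum_{j=1}^m jp_j .$$
The support of $G_{\mathcal M}$ is the segment from $h_1$ to $h_m$, and its covariance operator has rank one. Both the convex hull and the rank would therefore suggest two vertices, whatever the value of $m$.

By Theorem 1, no ilr-normal mixture with two vertices has this law when $m\ge3$. The exact Beta model is identifiable without the histogram perturbation. For $m=8$, Theorem 3 shows that the law of $Y$ on any interval $(1,1+\delta)$ determines all eight vertices and the 35 parameters of the proportions.

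Proposition 7 shows the practical limit. For $m=8$, in a coefficient model with $\rho=2$, some direction retains at most the fraction $e^6\,4^{35}/35!<10^{-16}$ of the information in $\boldsymbol p$.

## Conclusion

In the ilr-normal unmixing model, distinctness of the vertices can replace linear independence. It suffices for identifying every parameter, for separating subpopulations, and for regular likelihood asymptotics. Dependence among the vertices instead affects precision, and severely so when many vertices occupy few dimensions.

Two questions remain open. We have not treated repeated vertices outside the class of Corollary 5, such as a ratio of two general lognormal sums. We also have no quantitative lower bound on the information to match Proposition 7.

## Appendix A: Proofs for distinct vertices

### A.1 An oscillatory integral

For $x\in\mathbb C^d$, write $x_+=\sum_jx_j$, and put
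$$\mathcal D=\Big\{x\in\mathbb R^d:\sum_je^{x_j}\le1\Big\}.$$
Call $\xi\in\mathbb R^d$ *regular* if $\xi_1,\dots,\xi_d$ and $\xi_+$ are all non-zero. For regular $\xi$, define $\ell(\xi)\in\mathbb C^d$ by
$$\ell_j(\xi)=\operatorname{Log}(i\xi_j)-\operatorname{Log}(i\xi_+)=\log\Big|\frac{\xi_j}{\xi_+}\Big|+\frac{i\pi}2(\operatorname{sgn}\xi_j-\operatorname{sgn}\xi_+).$$

The next lemma is a stationary phase formula with the possibly complex stationary point $\ell(\xi)$. Its proof uses a Gamma-function transform of a kind familiar in option pricing [15].

**Lemma 8.** *For each regular $\xi$ there are a constant $C$ and numbers $\kappa_N$, with $|\kappa_N|\ge e^{-CN}$ for $N\ge1$, that have the following property. If $g$ is a complex polynomial times a non-degenerate Gaussian density, regarded as an entire function, then*
$$\lim_{N\to\infty}\frac1{\kappa_N}\int_{\mathcal D}e^{iN\xi^\top x}g(x)\,dx=g(\ell(\xi)).$$

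**Proof of Lemma 8:** The function $e^{-x_+}g(x)$ is again a polynomial times a Gaussian density. Fourier inversion gives
$$g(x)=e^{x_+}\int_{\mathbb R^d}e^{i\omega^\top x}\gamma(\omega)\,d\omega,\qquad|\gamma(\omega)|\le C_1e^{-|\omega|^2/C_1}.$$
Both sides are entire, so the formula holds on $\mathbb C^d$. By Dirichlet's integral,
$$\int_{\mathcal D}e^{s^\top x}dx=\mathcal B(s):=\frac{\prod_j\Gamma(s_j)}{\Gamma(1+s_+)},\qquad\operatorname{Re}s_j>0 .$$
In particular $e^{x_+}$ is integrable on $\mathcal D$, and Fubini's theorem yields
$$\int_{\mathcal D}e^{iN\xi^\top x}g(x)\,dx=\int_{\mathbb R^d}\mathcal B(\mathbf 1+iN\xi+i\omega)\,\gamma(\omega)\,d\omega .$$

We use two standard consequences of Stirling's formula, for fixed $c\ge1$ and $\eta\in\mathbb R$:
$$\frac{\Gamma(c+iy+i\eta)}{\Gamma(c+iy)}\sim e^{i\eta\operatorname{Log}(iy)}\quad(|y|\to\infty),\qquad|\Gamma(c+iy)|\asymp(1+|y|)^{c-1/2}e^{-\pi|y|/2}\quad(y\in\mathbb R).$$
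The first gives, for each fixed $\omega$,
$$\frac{\mathcal B(\mathbf 1+iN\xi+i\omega)}{\mathcal B(\mathbf 1+iN\xi)}\longrightarrow e^{i\omega^\top\ell(\xi)},$$
because the factors $\prod_jN^{i\omega_j}$ and $N^{i\omega_+}$ cancel. The second bounds this ratio by $C_2e^{C_2|\omega|}$, uniformly in $N$.

Put $\kappa_N=e^{-\ell(\xi)_+}\mathcal B(\mathbf 1+iN\xi)$. Dominated convergence proves the limit, and the second estimate gives the lower bound on $|\kappa_N|$. ∎

### A.2 Continuation of the distribution function

Let $Y$ be a scalar mixture, with proportions indexed by its vertices. Let $a$ be the smallest vertex and $B$ the set of the others. The vector $X=(\log(p_b/p_a))_{b\in B}$ has a Gaussian density $\varphi$, with mean $\mu$, covariance $\Sigma$ and precision $Q=\Sigma^{-1}$. For $a<t<\min B$, put
$$u_b(t)=\log(b-t)-\log(t-a).\tag{3}$$
The event $Y\le t$ is the event $\sum_b(b-t)p_b\le(t-a)p_a$, that is, $X+u(t)\in\mathcal D$. Hence
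$$F(t)=\Phi(u(t)),\qquad\Phi(u)=\int_{\mathcal D}\varphi(x-u)\,dx .\tag{4}$$
The integrand has a Gaussian bound locally uniformly in $u\in\mathbb C^B$, so $\Phi$ is entire.

For real $u,v$ and $\xi=2\pi Qv$, expanding the quadratic form gives
$$\varphi(x-u-2\pi iNv)=e^{2\pi^2N^2v^\top Qv}\,e^{-iN\xi^\top(u+\mu)}\,e^{iN\xi^\top x}\,\varphi(x-u).\tag{5}$$
In particular,
$$|\Phi(u+2\pi iNv)|\le e^{2\pi^2N^2v^\top Qv}.\tag{6}$$

**Proof of Theorem 3:** Suppose that $\sum_rw_rF_r=0$ on $J=(a,a+\delta)$ is a non-trivial relation, and discard the terms with $w_r=0$. Give the objects above a subscript $r$, and let $B^*=\bigcup_rB_r$. We may assume $a+\delta\le\min B^*$.

Regard each $\Phi_r$ as a function on $\mathbb C^{B^*}$ that ignores the coordinates outside $B_r$, and extend $Q_r$ by zeros. The extended matrix determines $B_r$, which indexes its non-zero diagonal entries.

*Step 1: winding around the vertices.* The functions (3) continue analytically along every path in $\mathbb C\setminus(\{a\}\cup B^*)$. Given $\nu\in\mathbb Z^{B^*}$ and $t\in J$, take a loop based at $t$ that winds $\nu_b$ times around each $b$ and zero times around $a$. It changes $u(t)$ into $u(t)+2\pi i\nu$. The $\Phi_r$ are entire, so the relation persists along the loop:
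$$\sum_rw_r\Phi_r(u(t)+2\pi i\nu)=0,\qquad t\in J,\ \nu\in\mathbb Z^{B^*}.\tag{7}$$

*Step 2: selecting one precision matrix.* Choose $v_0\in\mathbb R^{B^*}$ such that different matrices among the $Q_r$ give different values of $v_0^\top Q_rv_0$, and such that every $(Q_rv_0)_{B_r}$ is regular. This excludes only finitely many proper algebraic sets.

Let $Q$ be the matrix giving the largest value, $B$ its vertex set, and $R_0=\{r:Q_r=Q\}$. There is an open cone $\mathcal C\ni v_0$ on which:

- $v^\top Qv>v^\top Q_rv$ for every $r\notin R_0$;
- $\xi=2\pi(Qv)_B$ is regular, and the signs of the $\xi_b$ and of $\xi_+$ are constant.

The means $\mu_r$, $r\in R_0$, are distinct, because the mixtures are inequivalent.

*Step 3: passing to the limit.* Fix $t\in J$ and an integer vector $v\in\mathcal C$. From now on, $u(t)$ is restricted to the coordinates in $B$. Take $\nu=Nv$ in (7), and divide by
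$$\kappa_N\,e^{2\pi^2N^2v^\top Qv}\,e^{-iN\xi^\top u(t)} .$$
By (6) and the bound $|\kappa_N|\ge e^{-CN}$, the terms outside $R_0$ tend to zero. Equation (5) and Lemma 8 then give
$$\sum_{r\in R_0}w_r\,e^{-iN\xi^\top\mu_r}\,\varphi_r\big(\ell(\xi)-u(t)\big)\longrightarrow0 .$$
By compactness of the torus, there is a sequence $N\to\infty$ along which all the phases $e^{-iN\xi^\top\mu_r}$ tend to 1. The entire function $g=\sum_{r\in R_0}w_r\varphi_r$ therefore satisfies
$$g\big(\ell(\xi)-u(t)\big)=0 .\tag{8}$$
The map $\ell$ is continuous and constant on rays, and rays through integer points are dense in $\mathcal C$. Thus (8) holds for all $t\in J$ and all $\xi\in\mathcal C'=\{2\pi(Qv)_B:v\in\mathcal C\}$. This cone is open in $\mathbb R^B$, since $v\mapsto(Qv)_B$ is onto.

*Step 4: filling an open set.* The imaginary part of $\ell(\xi)$ is constant on $\mathcal C'$. Consider the real map
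$$(\xi,t)\longmapsto\operatorname{Re}\ell(\xi)-u(t).$$
If $\xi^\top y=0$, the variation $\dot\xi_b=\xi_by_b$ has $\dot\xi_+=0$ and is sent to $y$. So the image of the differential contains $\xi^\perp$. It also contains $du/dt$, whose coordinates are all negative.

As $\mathcal C'$ is open, we can choose $\xi$ with $\xi^\top du/dt\ne0$. The differential is then onto, so the image of the map contains a non-empty open subset of $\mathbb R^B$.

By (8), $g$ vanishes on a complex translate of this subset, and hence $g\equiv0$. But Gaussian densities with a common covariance and distinct means are linearly independent: up to a common factor, they are non-zero multiples of distinct exponentials. Hence $w_r=0$ for $r\in R_0$, a contradiction. ∎

### A.3 From scores to densities

**Proof of Theorem 1:** Suppose that $\sum_rw_rP_{\vartheta_r}=0$, with all $w_r\ne0$. Choose $\beta$ that separates the points of the union of all vertex sets, and such that different noise covariances give different values
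$$\sigma_r^2=\langle\beta,\Sigma_{\epsilon,r}\beta\rangle .$$
This is possible because we exclude finitely many zero sets of non-zero continuous linear or quadratic forms, and each is closed and nowhere dense.

Let $L_r$ be the law of $\langle G_{\mathcal M},\beta\rangle$ under $\vartheta_r$. Projecting the relation gives $\sum_rw_r\,L_r*\mathcal N(0,\sigma_r^2)=0$. Let $\sigma^2=\min_r\sigma_r^2$, attained on the index set $R_1$. Dividing the characteristic functions by that of $\mathcal N(0,\sigma^2)$, we obtain
$$\sum_{r\in R_1}w_rL_r=-\sum_{r\notin R_1}w_r\,L_r*\mathcal N(0,\sigma_r^2-\sigma^2).$$
The left side has compact support, and the right side has a real-analytic density. Both are therefore zero.

The parameters indexed by $R_1$ share their noise covariance. Since $\beta$ separates all the vertices, their scalar mixtures are pairwise inequivalent. Let $a$ be the smallest vertex of any of these scalar mixtures. Those without the vertex $a$ have distribution functions that vanish near $a$. The others satisfy a non-trivial relation on some interval $(a,a+\delta)$, which contradicts Theorem 3. ∎

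## Appendix B: Proofs for repeated vertices

**Proof of Theorem 4:** It suffices to prove linear independence. We also admit the empty sum, with $d=0$ and moments $1,0,0,\dots$, and use induction on the largest dimension $d^*$ in a relation. The case $d^*=0$ is trivial.

Let $d^*\ge1$, and suppose that $\sum_rw_r\mathbb ES_r^n=0$ for all $n\ge0$. Here all $w_r\ne0$, and no two parameters are related by a permutation.

*Step 1: the summands of largest variance.* Let $\sigma^2$ be the largest diagonal entry of any $\Sigma_r$. Call $(r,j)$ a *root* if $(\Sigma_r)_{jj}=\sigma^2$. By positive definiteness, there is $\eta>0$ such that every entry of every $\Sigma_r$ is at most $\sigma^2-\eta$, except for the diagonal entries at roots.

For a root $(r,j)$, with $X\sim\mathcal N(\mu_r,\Sigma_r)$, define for $i\ne j$
$$V_i=X_i-X_j,\qquad\delta_i=-\operatorname{Cov}(X_j,V_i)=\sigma^2-(\Sigma_r)_{ij}\ge\eta .$$
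The vector $V$ is Gaussian, with mean $\tilde\mu$ and positive definite covariance $\tilde\Sigma$. For real $y$ and integers $l\ge0$, put
$$A_l(y)=\sum_{\text{roots }(r,j)}w_r\,e^{y\mu_{r,j}}\;\mathbb E\Big(\sum_{i\ne j}e^{V_i-y\delta_i}\Big)^l ,\tag{9}$$
where $V$ and $\delta$ depend on the root. Each $A_l$ is a finite linear combination of exponentials $e^{\lambda y}$ with real $\lambda\le C-l\eta$. In this proof, $C$ denotes constants depending only on the relation.

*Step 2: expanding the moments.* The multinomial theorem gives
$$\mathbb ES_r^n=\sum_{|\alpha|=n}\binom n\alpha\exp\big(\alpha^\top\mu_r+\tfrac12\alpha^\top\Sigma_r\alpha\big).$$
For a root $(r,j)$, write $\alpha^\top X=nX_j+\sum_{i\ne j}\alpha_iV_i$. The terms with $\alpha_j=n-l$ then add up to
$$e^{n^2\sigma^2/2}\binom nl e^{n\mu_{r,j}}\;\mathbb E\Big(\sum_{i\ne j}e^{V_i-n\delta_i}\Big)^l .$$

Fix an integer $L\ge1$ and let $n>2L$, so that at most one coordinate of $\alpha$ exceeds $n-L$. If no root coordinate does, then $\sum_{j\text{ root}}\alpha_j^2\le(n-L)n$, and
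$$\alpha^\top\Sigma_r\alpha\le n^2\sigma^2-\eta\Big(n^2-\sum_{j\text{ root}}\alpha_j^2\Big)\le n^2\sigma^2-\eta Ln .$$
The multinomial coefficients sum to at most $(d^*)^n$, and $\alpha^\top\mu_r\le Cn$. Dividing the relation by $e^{n^2\sigma^2/2}$ therefore gives
$$\sum_{l<L}\binom nlA_l(n)=O\big(e^{(C-\eta L/2)n}\big),\tag{10}$$
with $C$ independent of $L$.

Suppose that some $A_l$ is not identically zero. Since its exponents are at most $C-l\eta$, only finitely many pairs $(l,\lambda)$ have $\lambda$ above any given level. There is thus a largest exponent $\lambda$ with a non-zero coefficient in some $A_l$, and a largest index $l_0$ at which it occurs.

Choose $L>l_0$ with $C-\eta L/2<\lambda$. The left side of (10) is then asymptotic to a non-zero multiple of $n^{l_0}e^{\lambda n}$, a contradiction. Hence $A_l\equiv0$ for every $l$.

*Step 3: induction.* For each fixed $y$, equation (9) is now a linear relation among moment sequences in $l$. They belong to lognormal sums of dimension below $d^*$, with parameters $(\tilde\mu-y\delta,\tilde\Sigma)$.

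Call two roots *similar* if their triples $(\tilde\mu,\delta,\tilde\Sigma)$ agree up to a permutation. If one permutation matches the parameters of two roots at two values of $y$, then the roots are similar. So, for all but finitely many $y$, two roots have parameters related by a permutation exactly when they are similar.

By the induction hypothesis, $\sum w_re^{y\mu_{r,j}}=0$ within each similarity class, for all such $y$. Distinct exponentials are linearly independent. Consequently $\sum w_r=0$ over the roots that lie in one class and share a value of $\mu_{r,j}$.

However, $(\sigma^2,\mu_{r,j},\tilde\mu,\delta,\tilde\Sigma)$ determines the law of $(X_j,V)$, and hence $(\mu_r,\Sigma_r)$ up to a permutation. All these roots therefore have the same $r$. The sum is a positive multiple of $w_r$, a contradiction. ∎

**Proof of Corollary 5:** Since $G_{\mathcal M}$ is bounded,
$$\langle\beta,\Sigma_\epsilon\beta\rangle=\lim_{s\to\infty}2s^{-2}\log\mathbb Ee^{s\langle G,\beta\rangle}\qquad\text{for every }\beta .$$
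The two parameters thus share $\Sigma_\epsilon$, and dividing characteristic functions shows that they share the law of $G_{\mathcal M}$. Its support is a simplex whose extreme points are the distinct vertices. The barycentric coordinates $T_b=\sum_{j:h_j=b}p_j$ then have the same joint law under both parameters.

We first find a vertex that is unrepeated in both. For a positive variable $S$, put $\Lambda(S)=\limsup_n n^{-2}\log\mathbb ES^n$. A lognormal sum satisfies $S\ge e^{X_j}$ for every $j$, and $S\ge e^{\bar X}$, where $\bar X$ is the average of the coordinates. Hence
$$\Lambda(1/S)\le\tfrac12\operatorname{Var}\bar X\le\tfrac12\max_j\Sigma_{jj}\le\Lambda(S),$$
and the middle inequality is strict if $d\ge2$.

Let $a$ be unrepeated under $\vartheta$, and let $b$ be unrepeated under $\vartheta'$. If $a\ne b$, then $S=T_b/T_a$ is a lognormal sum under $\vartheta$, and $1/S$ is one under $\vartheta'$. Applying the inequalities to both shows that each has a single term. In either case, $a$ is unrepeated in both parameters.

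Number the other distinct vertices $1,2,\dots$, and let $\iota_j$ be the number assigned to $h_j$. Put $X_j=\log(p_j/T_a)$ for $h_j\ne a$, and let $(\mu,\Sigma)$ be the parameters of $X$. For every real $y$, the variable
$$\sum_le^{yl}\,T_l/T_a=\sum_je^{X_j+y\iota_j}$$
has the same law under both parameters. By Theorem 4, $m=m'$, and some permutation matches $(\mu+y\iota,\Sigma)$ with $(\mu'+y\iota',\Sigma')$. One permutation must serve for two values of $y$. It then matches $\iota$, $\mu$ and $\Sigma$ separately, so $\vartheta\sim\vartheta'$. ∎

## Appendix C: Proofs of Section 5

**Lemma 9.** *Let $\zeta\sim\mathcal N_d(0,I_d)$, and let $W$ be a random variable with $|W|\le M$. For every $q\ge0$,*
$$\frac{\mathbb E[|\zeta|^qe^W]}{\mathbb Ee^W}\le C_{q,d}\,(1+M)^{q/2}.$$

**Proof of Lemma 9:** On the event $|\zeta|^2>8M$, we have $e^W/\mathbb Ee^W\le e^{2M}\le e^{|\zeta|^2/4}$. The ratio is therefore at most $(8M)^{q/2}+\mathbb E[|\zeta|^qe^{|\zeta|^2/4}]$, and the last expectation is finite. ∎

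**Proof of Theorem 6:**

*Step 1: regularity.* All bounds in this step are uniform on compact subsets of $\Theta$. Each $\vartheta$-derivative of the joint density of $(\boldsymbol c,\boldsymbol z)$ is bounded by that density times a polynomial in $|\boldsymbol c|+|\boldsymbol z|$. The conditional law of $\boldsymbol z$ given $\boldsymbol c$ is its Gaussian law tilted by $e^W$, where
$$W=\boldsymbol c^\top\Sigma_\epsilon^{-1}\mathbb H\boldsymbol p-\tfrac12\boldsymbol p^\top\mathbb H^\top\Sigma_\epsilon^{-1}\mathbb H\boldsymbol p,\qquad|W|\le C(1+|\boldsymbol c|).$$
By Lemma 9, every $\vartheta$-derivative of $\log f_\vartheta(\boldsymbol c)$ is bounded by a polynomial in $|\boldsymbol c|$. Since $\mathbb H\boldsymbol p$ is bounded, $|\log f_\vartheta(\boldsymbol c)|\le C(1+|\boldsymbol c|^2)$ and $f_\vartheta$ has Gaussian tails. Thus $\mathcal I(\vartheta)$ is finite, and we may differentiate under the integrals below.

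*Step 2: the noise.* Let a dot denote the derivative in a direction $\dot\vartheta$ with $\dot\vartheta^\top\mathcal I(\vartheta)\dot\vartheta=0$. Then $\dot f=0$, and we must show that $\dot\vartheta=0$.

The moment generating function of $\boldsymbol c$ is $M_0(s)e^{s^\top\Sigma_\epsilon s/2}$, where $M_0(s)=\mathbb Ee^{s^\top\mathbb H\boldsymbol p}$. Let $\mathcal S$ be the score of the Gaussian law of $\boldsymbol z$ in the given direction, a polynomial in $\boldsymbol z$ of degree at most two. Then
$$-\tfrac12s^\top\dot\Sigma_\epsilon s=\frac{\dot M_0(s)}{M_0(s)}=\frac{\mathbb E\big[(s^\top\dot{\mathbb H}\boldsymbol p+\mathcal S)\,e^{s^\top\mathbb H\boldsymbol p}\big]}{\mathbb Ee^{s^\top\mathbb H\boldsymbol p}} .$$
By Lemma 9, the right side is $O(1+|s|)$. Hence $\dot\Sigma_\epsilon=0$ and $\dot M_0\equiv0$.

*Step 3: reduction to a scalar mixture.* Let $\beta$ separate the columns of $\mathbb H$, and let $Y=\beta^\top\mathbb H\boldsymbol p$. We use the notation of Appendix A.2. For $\chi\in C^1(\mathbb R)$, the derivative of $\mathbb E\chi(Y)$ is
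$$\mathbb E\big[\chi'(Y)\,\beta^\top\dot{\mathbb H}\boldsymbol p+\chi(Y)\,\mathcal S\big].$$
It vanishes for exponentials, and hence for polynomials. As $Y$ is bounded, it vanishes for all $\chi\in C^1$ by approximation.

Take $\chi(y)=\int_y^\infty\omega(t)\,dt$, with $\omega$ smooth and compactly supported in $J=(a,\min B)$. Then $\mathbb E\chi(Y)=\int\omega F$. By (4), $F$ is smooth jointly in $t\in J$ and the parameter, so $\dot F=0$ on $J$.

*Step 4: continuation.* Differentiating (4) gives, for $t\in J$,
$$\int_{\mathcal D}q_t\big(x-u(t)-\mu\big)\,\varphi(x-u(t))\,dx=0,$$
where
$$q_t(y)=\tfrac12y^\top Q\dot\Sigma Qy+y^\top Q\big(\dot\mu+\dot u(t)\big)-\tfrac12\operatorname{tr}(Q\dot\Sigma),\qquad\dot u_b(t)=\frac{\dot b}{b-t}+\frac{\dot a}{t-a}.$$
Here $\dot a$ and $\dot b$ are the derivatives of the scalar vertices. The functions $\dot u_b$ are rational, so continuation along a loop leaves them unchanged.

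Let $v$ be an integer vector such that $\xi=2\pi Qv$ is regular. Continue the identity as in Step 1 of the proof of Theorem 3, with $\nu=Nv$, and apply (5). Writing $y=x-u(t)-\mu$, we obtain
$$\int_{\mathcal D}\Big\{-\tfrac{N^2}2\,\xi^\top\dot\Sigma\xi-iN\xi^\top\big(\dot\Sigma Qy+\dot\mu+\dot u(t)\big)+q_t(y)\Big\}\,e^{iN\xi^\top x}\varphi(x-u(t))\,dx=0 .$$

Divide by $N^2\kappa_N$ and apply Lemma 8 to each of the three terms. Since $\varphi$ has no complex zeros, $\xi^\top\dot\Sigma\xi=0$. The admissible directions $\xi$ are dense, so $\dot\Sigma=0$. Dividing instead by $N\kappa_N$ now gives $\xi^\top(\dot\mu+\dot u(t))=0$. Therefore
$$\dot\mu_b+\frac{\dot b}{b-t}+\frac{\dot a}{t-a}=0,\qquad b\in B,\ t\in J .$$
This forces $\dot\mu_b=\dot b=\dot a=0$.

The pair $(\mu,\Sigma)$ is an invertible linear image of $(\mu_p,\Sigma_p)$, so $\dot\mu_p=0$ and $\dot\Sigma_p=0$. Also $\beta^\top\dot{\mathbb H}=0$ for a dense set of $\beta$, so $\dot{\mathbb H}=0$. This proves that $\mathcal I(\vartheta)$ is positive definite.

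*Step 5: the estimator.* By Step 1 and the uniform law of large numbers, (2) divided by $n$ converges uniformly on $K$ to $\mathbb E_{\vartheta_0}\log f_\vartheta$. This limit is continuous, and by Theorem 1 its unique maximiser in $K$ is $\vartheta_0$. Hence $\hat\vartheta_n$ is consistent.

With probability tending to one, $\hat\vartheta_n$ is interior to $K$. The penalties have gradient $o(\sqrt n)$, so
$$n^{-1/2}\sum_i\nabla\log f_{\hat\vartheta_n}(\boldsymbol c_i)=o_P(1).$$
The usual Taylor expansion of the score [16, Chapter 5], justified by the bounds of Step 1, gives
$$\sqrt n\,(\hat\vartheta_n-\vartheta_0)=\mathcal I(\vartheta_0)^{-1}\,n^{-1/2}\sum_i\nabla\log f_{\vartheta_0}(\boldsymbol c_i)+o_P(1).$$
The central limit theorem completes the proof. ∎

**Proof of Proposition 7:** We use an infinitesimal form of the moment-matching bound for Gaussian convolutions; see, for example, [17]. Apply the affine map $x\mapsto\Sigma_\epsilon^{-1/2}(x-\mathbb E\boldsymbol c)$, held fixed at the given parameter. The observation becomes $U+\mathcal N_k(0,I_k)$, where $\mathbb EU=0$, $|U|\le\rho$, and $U$ lies in a subspace of dimension $q$.

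The scores $\mathcal S$ for $(\mu_p,\Sigma_p)$ have mean zero and form a space of dimension $(m-1)(m+2)/2$. Orthogonality to the polynomials in $U$ of degree at most $r$ imposes at most $\binom{r+q}q-1$ linear conditions. Some non-zero $\mathcal S$ therefore satisfies them all. The information in $\boldsymbol p$ along this direction is $\mathbb E\mathcal S^2$.

Let $\phi$ be the standard Gaussian density. The density of the observation and its derivative are
$$f(y)=\phi(y)\,\mathbb Ee^{y^\top U-|U|^2/2},\qquad\dot f(y)=\phi(y)\,\mathbb E\big[\mathcal S\,e^{y^\top U-|U|^2/2}\big].$$
Jensen's inequality gives $f\ge e^{-\rho^2/2}\phi$. With $(\tilde U,\tilde{\mathcal S})$ an independent copy of $(U,\mathcal S)$,
$$\int\frac{\dot f^2}{f}\le e^{\rho^2/2}\,\mathbb E\big[\mathcal S\tilde{\mathcal S}\,e^{U^\top\tilde U}\big]=e^{\rho^2/2}\sum_{j>r}\frac{\mathbb E\big[\mathcal S\tilde{\mathcal S}\,(U^\top\tilde U)^j\big]}{j!}\le e^{3\rho^2/2}\,\frac{\rho^{2r+2}}{(r+1)!}\,\mathbb E\mathcal S^2 .$$
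The terms with $j\le r$ vanish by the choice of $\mathcal S$. The last inequality uses $|U^\top\tilde U|\le\rho^2$ and $(\mathbb E|\mathcal S|)^2\le\mathbb E\mathcal S^2$. ∎
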